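# Kernel of CycleGAN without cycle consistency: the exact modulus of stability

Claude

*Autonomous unpublished manuscript*

## Abstract

CycleGAN learns a translation between two domains from unpaired samples. Moriakov, Adler and Teuwen showed that its exact solutions form a principal homogeneous space under the automorphisms of the source distribution. We determine how much of this ambiguity is unavoidable for Lipschitz generators. On the cube $[0,1]^n$, $n\ge2$, we construct continuous positive densities for which a single adversarial term identifies every bi-Lipschitz translation among all Lipschitz maps, injective or not. The Wasserstein loss $W_q$ of a generator with $L^q$ error $\mathcal E$ is then at least a constant times $\mathcal E/\log^\alpha(e+1/\mathcal E)$, for any prescribed $\alpha>1/q+1/n$. We also prove a matching lower bound on the ambiguity: for $\alpha\le 1/q+1/n$ this inequality fails for every density, even under exact cycle consistency. For general slowly varying moduli, the threshold is a Dini integral. Finally, we show that every finite group occurs as the symmetry group of the Lipschitz kernel.

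## 1 Introduction

Unpaired translation is used where aligned examples are hard to collect, as when converting between medical imaging modalities. In such applications an output can look realistic and still misrepresent its input (Cohen et al., 2018). It is therefore important to know what a small training loss can certify.

Let $\mu$ be a distribution on $X$, let $T:X\to Y$ be the true translation, and let $\nu=T_*\mu$. CycleGAN (Zhu et al., 2017) looks for $G:X\to Y$ and $F:Y\to X$ minimizing

$$\mathcal L(G,F)=D(G_*\mu,\nu)+D(F_*\nu,\mu)+\alpha_{\rm cyc}\big(\mathbb E_\mu|F(G(x))-x|+\mathbb E_\nu|G(F(y))-y|\big).$$

Here $\alpha_{\rm cyc}>0$, and the adversarial term $D$ is an $f$-divergence or a Wasserstein distance $W_q$. The quantity one would like to be small is the supervised error

$$\mathcal E_q=\|G-T\|_{L^q(\mu)}.$$

We always have $W_q(G_*\mu,\nu)\le\mathcal E_q$. This paper concerns the reverse inequality.

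Moriakov et al. (2020) proved that $\mathrm{Aut}(X,\mu)$ acts freely and transitively on the kernel $\{\mathcal L=0\}$, and bounded the effect of a Lipschitz automorphism on approximate solutions. They showed that nontrivial measurable automorphisms exist in great generality, and that smooth ones exist for embedded Gaussians. Later work removes the ambiguity using several pairs of conditional distributions (Shrestha and Fu, 2024), or a sparse Jacobian together with a paired sample (Shrestha et al., 2026). Kivva et al. (2022) obtain identifiability up to affine maps for piecewise affine generators and Gaussian mixtures. We use one pair of distributions and assume only that $G$ is Lipschitz.

The closest mathematical work concerns Jacobians. Burago and Kleiner (1998) and McMullen (1998) found densities that are not Jacobians of bi-Lipschitz maps. Dymond, Kaluža and Kopecká (2018) extended the obstruction to non-injective, Lipschitz regular maps. These results compare a density with Lebesgue measure. We need to compare a density with itself, quantitatively, at all locations and scales.

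Our goal is to find the best reverse inequality that any density can satisfy. For $X=[0,1]^n$, $n\ge2$, and $1\le q\le\infty$, the answer in the logarithmic scale is as follows. There is a density such that, for each $L$, all $L$-Lipschitz $G$ and $L$-bi-Lipschitz $T$ satisfy

$$W_q(G_*\mu,T_*\mu)\ \ge\ c_L\,\frac{\mathcal E_q}{\log^\alpha(e+1/\mathcal E_q)}$$

**if and only if $\alpha>1/q+1/n$.** We construct the densities in Proposition 2.1, which also covers $f$-divergences. The converse is Proposition 2.2. In Proposition 2.3 we prescribe the symmetry group of the kernel. Appendix A states the published results we use and proves two technical lemmas.

## 2 Theory

Throughout, $X=[0,1]^n$ with $n\ge2$, and $\mu=p\,dx$. We write $|\cdot|$ for the Euclidean norm and for volume, and $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ for the squared Hellinger distance.

**Definition 2.1.** A *gauge* is a nondecreasing function $\theta:(0,\infty)\to(0,1]$ with $\inf_{t\le1}\theta(t^2)/\theta(t)>0$. It is *Dini* if $\int_0^1\theta(t)\,dt/t<\infty$.

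For fixed $c>0$ and $b\ge1$, a gauge satisfies $\theta(ct^b)\ge c'\theta(t)$ for all $t$. The gauge $\log^{-b}(e+1/t)$ is Dini exactly when $b>1$, which gives the threshold in the introduction.

### 2.1 CycleGAN kernel as a single point

We start from a density that cannot be assembled from Jacobians. Results of this kind are due to Dymond et al. (2018) and Takáč (2025). Appendix A gives a short proof of the form we need.

**Lemma 2.1 (Non-realizable functions).** *Let $Q_0\subset\mathbb R^n$ be a closed cube. There is a dense set of $\rho\in C(Q_0)$ such that on no subcube does $\rho$ agree a.e. with a finite sum $\sum_i\det\nabla h_i$, where the $h_i$ are Lipschitz maps into $\mathbb R^n$.*

By the gluing lemma, $W_q(G_*\mu,\mu)$ is the infimum of $\|G(x)-y\|_{L^q(\pi)}$ over couplings $\pi$ of $\mu$ with itself. The next lemma, also proved in Appendix A, says that producing a certain pattern from flat parts of the source has a definite cost.

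**Lemma 2.2 (Local cost).** *For every integer $j\ge1$ and every $a>0$ there are a Lipschitz function $P:\mathbb R^n\to[-a,a]$ and $\eta\in(0,1)$ with the following property. Let $1/j\le p\le j$, let $G:X\to X$ be $j$-Lipschitz, and let $B=B(z,r)\subset X$. Suppose that*

*(a) $\log p-P((\cdot-z)/r)$ is within $\eta r^n$ of a constant in $L^1(B)$;*

*(b) for each $x\in G^{-1}(B)$, $\log p$ is within $\eta r^n$ of some constant in $L^1(X\cap B(x,r/\eta))$.*

*Then every coupling $\pi$ of $\mu$ with itself satisfies*

$$\pi\big\{(x,y):\ |G(x)-y|>\eta r,\ \ \{G(x),y\}\cap B\ne\emptyset\big\}\ge\eta r^n.\tag{1}$$

The lemma remains true if $\eta$ is decreased. We can now prove the stability estimate. Its right-hand sides are read as zero when $G=T$.

**Proposition 2.1 (Reverse perturbation bound).** *Let $\theta$ be a Dini gauge, $p_0$ a continuous positive probability density on $X$, and $0<\varepsilon<1$. There is a continuous probability density $p$ with $|\log(p/p_0)|\le2\varepsilon$ and the following property. For all $L\ge1$ and $q\in[1,\infty]$ there is $c>0$ such that every $L$-bi-Lipschitz $T:X\to\mathbb R^m$ and every $L$-Lipschitz $G:X\to\mathbb R^m$ satisfy*

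$$W_q(G_*\mu,T_*\mu)\ge c\,\mathcal E_q\,\theta(\mathcal E_q)^{1/q+1/n}.\tag{2}$$

*If $G(X)\subset T(X)$, then also*

$$H^2(G_*\mu,T_*\mu)\ge c\,\mathcal E_\infty^{\,n}\,\theta(\mathcal E_\infty).\tag{3}$$

We place pairs of small copies of the pattern at every scale, so that the distance within a pair encodes its position. A generator pays for each copy that it fails to cover by another copy. Counting the copies then does the work that an inverse map $F$ would otherwise do.

*Proof.* **Step 1: parameters.** Choose a nondecreasing function $\sigma>0$ with

$$\int_0^1\sigma(t)^n\,\frac{dt}t<\infty,\qquad \frac{\sigma(t)^n}{\theta(t)}\to\infty\quad(t\to0).$$

For example, take $\sigma(t)^n=\sum_i\theta(\min(t,u_i))$, where $u_i\downarrow0$ so fast that the $i$-th summand has Dini integral at most $2^{-i}$.

Let $P_j,\eta_j$ be given by Lemma 2.2 with $a=\varepsilon2^{-j}$, with $\eta_j$ nonincreasing. Put

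$$A_j=2+\max_{i\le j}\operatorname{Lip}P_i,\qquad b_j=4j/\eta_j,\qquad K_j=4b_j.$$

Let $C_n$ be the dimensional constant in Step 3. Choose nondecreasing integers $\Lambda_j\ge2$ with $A_j/(\eta_j\Lambda_j)\le\eta_j^{n+1}/(2C_n)$, and put

$$\ell_j=3nj\Lambda_j+1,\qquad M_j=\ell_j^n.$$

Let $\omega$ be the modulus of continuity of $w_0=\log p_0$. Choose $t_j\downarrow0$ such that, for all $s\le t_j$,

$$K_j^{M_j+1}\sigma(s)\le\tfrac14,\tag{4}$$

$$\omega(2s/\eta_j)+\int_0^s\sigma(t)^n\frac{dt}t\le\frac{\eta_j^{n+1}}{2C_n},\tag{5}$$

$$\eta_j\sigma(s)\ge4jM_j\ell_j\,\theta(\ell_js)^{1/n}.\tag{6}$$

Fix $s_0\le t_1$ with $1/s_0$ an integer. For $k\ge1$ define

$$j(k)=\max\{j:s_{k-1}\le t_j\},\qquad s_k=s_{k-1}/\Lambda_{j(k)},\qquad r_k=s_k\sigma(s_k).$$

Then $j(k)$ is nondecreasing and tends to infinity, and $r_{k+1}\le r_k/\Lambda_{j(k+1)}$. When discussing generation $k$ we write $j=j(k)$.

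**Step 2: the density.** Divide $X$ into cubical *cells* of side $s_k$. Give each cell a colour $\kappa\in\{1,\dots,M_j\}$ that records its grid coordinates modulo $\ell_j$. In a cell with centre $z$ and colour $\kappa$, place two *markers*, at $z$ and $z+K_j^\kappa r_ke_1$. Let $Z_k$ be the set of these markers.

By (4), the balls $B(z,2r_k)$, $z\in Z_k$, are disjoint and lie in their cells. Markers in different cells are at least $s_k/2\ge K_j^{M_j+1}r_k$ apart.

Let $k'$ be the last generation with $j(k')<j(k)$, or $0$ if there is none. Fix a 1-Lipschitz cutoff $\chi:\mathbb R^n\to[0,1]$ equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. On each ball $B(z,2r_k)$ set

$$w_k=(1-\chi(\xi))\,w_{k-1}+\chi(\xi)\,\big(w_{k'}+P_j(\xi)\big),\qquad \xi=(x-z)/r_k.$$

Elsewhere set $w_k=w_{k-1}$.

By induction, $|w_k-w_{k'}|\le\varepsilon2^{-j}$. Hence $w_k$ converges uniformly to a continuous function $w$, and $w_k$ and $w$ are both within $\varepsilon$ of $w_0$. We take $p=e^w/\int_X e^w$.

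**Step 3: each generation has a flat background.** The product rule gives

$$\operatorname{Lip}(w_k-w_0)\le\max_{i<k}\operatorname{Lip}(w_i-w_0)+A_j/r_k,$$

and hence $\operatorname{Lip}(w_k-w_0)\le2A_j/r_k$.

Let $B'$ be any ball of radius $R=r_k/\eta_j$. For $i<k$, the oscillation of $w_i$ on $B'\cap X$ is at most $\omega(2R)+4A_j/(\eta_j\Lambda_j)$. A later generation $l$ has at most $(2+2R/s_l)^n$ cells meeting $B'$, and it changes the function on a volume at most $2(4r_l)^n$ in each. Also,

$$\sum_{l>k}r_l^n\le\frac{2r_k^n}{\Lambda_j},\qquad \sum_{l>k}\sigma(s_l)^n\le2\int_0^{s_k}\sigma(t)^n\frac{dt}t.$$

Since $|w-w_k|\le2$, there is a constant $C_n$, depending only on $n$, such that

$$|B'|\max_{i<k}\operatorname{osc}_{B'\cap X}w_i+\int_{B'\cap X}|w-w_k|
\le C_nR^n\Big(\omega(2R)+\frac{A_j}{\eta_j\Lambda_j}+\int_0^{s_k}\sigma^n\frac{dt}t\Big)\le\eta_jr_k^n.$$

The last inequality uses (5) and the choice of $\Lambda_j$. Thus hypothesis (a) of Lemma 2.2 holds on $B(z,r_k)$ for every $z\in Z_k$. The flatness required in (b) holds at every $x$ with $\operatorname{dist}(x,Z_k)\ge3r_k/\eta_j$, because $w_k=w_{k-1}$ on $X\cap B(x,R)$.

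**Step 4: counting.** Until Step 7, assume that $T=\mathrm{id}$ and $G:X\to X$. Fix $k_0$ such that $j\ge L$ and $1/j\le p\le j$ for all $k\ge k_0$. We consider only these generations.

Say that $\zeta\in Z_k$ *hits* $z\in Z_k$ if $|G(\zeta)-z|<b_jr_k$. Each marker hits at most one marker. Let $N_k$ be the number of markers that are not hit.

If $z$ is not hit, every point of $G^{-1}(B(z,r_k))$ is at distance at least $3r_k/\eta_j$ from $Z_k$. So (1) holds for $B(z,r_k)$. These balls are disjoint, so each pair $(x,y)$ is counted for at most two of them. With $\tau_k=\eta_jr_k$, every coupling therefore satisfies

$$\pi\{|G(x)-y|>\tau_k\}\ge\tfrac12\eta_jr_k^nN_k\ge\tfrac12\tau_k^nN_k.\tag{7}$$

Put $u(x)=|G(x)-x|$, $d_k=2nLs_{k-1}$ and $E_k=\{d_{k+1}<u\le d_k\}$. We claim that

$$\text{at most }M_jN_k\text{ cells of generation }k\text{ meet }E_k.\tag{8}$$

For each marker that is hit, select one marker that hits it. Exactly $N_k$ markers are not selected. Call a cell *intact* if both of its markers are selected. The number $N'$ of other cells is at most $N_k$.

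The markers of an intact cell of colour $\kappa$ hit two distinct markers. The distance between those is at most

$$jK_j^\kappa r_k+2b_jr_k<K_j^{\kappa+1}r_k,$$

so they belong to a single cell, of colour at most $\kappa$. This defines an injection from intact cells to cells that never raises the colour.

The total decrease in colour equals the sum of the colours of the $N'$ cells outside the image, minus the sum of the colours of the $N'$ cells outside the domain. It is therefore at most $(M_j-1)N'$. Hence all but at most $M_jN_k$ cells are intact and keep their colour.

Let $z$ be the centre of such a cell. Then $G(z)$ is at distance less than $s_k$ from the centre of a cell of the same colour. That centre is either $z$ or at least $\ell_js_k$ away from $z$. Thus $u(z)<s_k$ or $u(z)>(\ell_j-1)s_k$.

On the other hand, $|u-u(z)|\le nLs_k$ on the cell. If the cell met $E_k$, we would have $s_k\le u(z)\le3nj\Lambda_js_k=(\ell_j-1)s_k$. This proves (8). In particular,

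$$\mu(E_k)\le jM_jN_ks_k^n,\qquad\text{and}\qquad E_k\ne\emptyset\ \Rightarrow\ N_k\ge1.\tag{9}$$

**Step 5: summation over scales.** Since $s_k\le d_k\le\ell_js_k$, condition (6) gives

$$\tau_k\ge4jM_j\,d_k\,\theta(d_k)^{1/n}.\tag{10}$$

Suppose first that $\max u>d_{k_0}$. By Brouwer's theorem $u$ vanishes somewhere, so $E_{k_0}\neq\emptyset$ by connectedness. Then (7) and (9) bound $W_1(G_*\mu,\mu)$ below by a positive constant. This proves (2), since $W_q\ge W_1$ and $\mathcal E_q\le\sqrt n$.

Otherwise the sets $E_k$, $k\ge k_0$, cover $\{u>0\}$. For $q=\infty$, apply (7) and (10) to the set $E_k$ on which $u$ attains its maximum.

For $q<\infty$, the inequality $\tau_{k+1}\le\tau_k/2$ gives $\sum_k\tau_k^q\mathbf 1_{t>\tau_k}\le2t^q$. By (7), (9) and (10),

$$W_q(G_*\mu,\mu)^q\ge\frac14\sum_{k\ge k_0}\tau_k^{n+q}N_k\ge\sum_{k\ge k_0}\mu(E_k)\,d_k^q\,\theta(d_k)^{1+q/n}\ge\int u^q\theta(u)^{1+q/n}d\mu.$$

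The set $\{u\ge\mathcal E_q/2\}$ carries at least half of $\int u^qd\mu$. The last integral is therefore at least $\frac12\mathcal E_q^q\,\theta(\mathcal E_q/2)^{1+q/n}$, which proves (2).

**Step 6: Hellinger distance.** Let $k$ be such that $u$ attains its maximum on $E_k$, or let $k=k_0$ if $\max u>d_{k_0}$. In both cases $N_k\ge1$ and $d_k\ge c\,\mathcal E_\infty$.

Choose $\pi$ so that $(G(x),y)$ is a maximal coupling of $G_*\mu$ and $\mu$. For the ball $B=B(z,r_k)$ around a marker that is not hit, (1) and Cauchy–Schwarz give

$$\eta_jr_k^n\le|G_*\mu-\mu|(B)\le H^2+2H\sqrt{\mu(B)},$$

where $H=H(G_*\mu,\mu)$. Since $\mu(B)\le j(2r_k)^n$ and $n\ge2$, we obtain

$$H^2\ge c_n\eta_j^2r_k^n/j\ge c_n\tau_k^n/j\ge c_nd_k^n\theta(d_k).$$

This proves (3).

**Step 7: general $T$.** By Kirszbraun's theorem and projection onto $X$, the map $T^{-1}$ extends to an $L$-Lipschitz map $S:\mathbb R^m\to X$. Put $g=S\circ G$ and $W=W_q(G_*\mu,T_*\mu)$. Then $g$ is $L^2$-Lipschitz and $W_q(g_*\mu,\mu)\le LW$.

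The function $|y-T(S(y))|$ is $(1+L^2)$-Lipschitz and vanishes on $T(X)$. Hence

$$\mathcal E_q\le(1+L^2)W+L\|g-\mathrm{id}\|_{L^q(\mu)}.$$

If the first term is at least $\mathcal E_q/2$, then (2) is immediate. Otherwise it follows from the bound for $g$. Inequality (3) follows from the bound for $g=T^{-1}\circ G$, since $T$ preserves Hellinger distances. ∎

**Corollary 2.1 (Rigidity of the kernel).** *Let $\mu$ be as in Proposition 2.1, and let $T:X\to Y$ be a bi-Lipschitz bijection. Let $D$ be the total variation, Kullback–Leibler, Jensen–Shannon or $\chi^2$ divergence. For every $L$-Lipschitz $G:X\to Y$ and every measurable $F:Y\to X$,*

$$\mathcal L(G,F)\ge c\,\mathcal E_\infty^{\,n}\,\theta(\mathcal E_\infty),$$

*where $c>0$ is independent of $G$ and $F$. In particular, $(T,T^{-1})$ is the only Lipschitz pair in the kernel, and the identity is the only Lipschitz map preserving $\mu$.*

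Indeed, each of these divergences dominates a multiple of $H^2$.

The power $n$ cannot be lowered. To see this, define the *$\varepsilon$-twist* of a cube with centre $z$ and side $s$ as the map that rotates the first two coordinates of $x-z$ by the angle $\varepsilon(\frac12-|x-z|/s)_+$. Such maps are familiar from nonlinear ICA (Hyvärinen and Pajunen, 1999). The twist $\Theta$ preserves volume, is $(1+C\varepsilon)$-bi-Lipschitz, and is the identity outside the cube. For fixed small $\varepsilon$, the pair $(T\circ\Theta,\Theta^{-1}\circ T^{-1})$ has $\mathcal E_\infty\asymp s$ and loss $O(s^n)$.

### 2.2 Existence of approximate automorphisms

Exact Lipschitz symmetries can thus be absent. We now show that approximate ones are always present, and that they rule out every gauge not covered by Proposition 2.1. The density need not be continuous, bounded or positive.

**Proposition 2.2 (Unavoidable ambiguity).** *Let $\theta$ be a gauge that is not Dini, and let $p$ be any probability density on $X$. Let $L>1$ and $q\in[1,\infty]$. There are $L$-bi-Lipschitz homeomorphisms $\varphi$ of $X$, with $\mathcal E=\|\varphi-\mathrm{id}\|_{L^q(\mu)}>0$, for which*

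$$\frac{W_q(\varphi_*\mu,\mu)+W_q((\varphi^{-1})_*\mu,\mu)}{\mathcal E\,\theta(\mathcal E)^{1/q+1/n}}$$

*is arbitrarily small.*

*Proof.* We find a cube on which $p$ is nearly flat, flatten it, and twist.

**Step 1: a scale with little oscillation.** Let $\mathcal D_i$ be the dyadic cubes of side $2^{-i}$, and let $p_Q$ be the mean of $p$ on $Q$. Put

$$\delta(Q)=\max_{Q'\text{ a child of }Q}|p_{Q'}/p_Q-1|,\qquad \beta(Q)=|Q|\sqrt{p_Q}\,\delta(Q)^2,$$

with $\delta(Q)=0$ if $p_Q=0$.

The ratios $p_{Q'}/p_Q$ lie in $[0,2^n]$ and have mean $1$. The identity $2\sqrt t=1+t-(\sqrt t-1)^2$ therefore gives

$$\sum_{Q'}|Q'|\sqrt{p_{Q'}}\le|Q|\sqrt{p_Q}-c_n\beta(Q).$$

By telescoping, $\sum_Q\beta(Q)<\infty$. Hence the numbers

$$\lambda_k=k^{-2}+\sum_i2^{-|i-k|/2}\sum_{Q\in\mathcal D_i}\beta(Q)$$

are summable. Since $\sum_k\theta(2^{-k})=\infty$, there is a sequence of indices $k\to\infty$ along which

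$$\lambda_k/\theta(2^{-k})\to0.\tag{11}$$

We take $k$ large in this sequence. The constants below do not depend on $k$.

In each generation, the cubes with $p_Q\ge1/2$ carry mass at least $1/2$. By absolute continuity, their total volume is at least some $c_0>0$ independent of the generation.

Fix $\varepsilon>0$, small in terms of $n$ and $L$. Let $h$ be the largest integer with $2^{nh}\lambda_k\le c_0\varepsilon^2/2$. Then $h\to\infty$ and $h=O(\log k)$. By averaging, some $R\in\mathcal D_{k-h}$ has $p_R\ge1/2$ and

$$\sum_i2^{-|i-k|/2}\sum_{Q\in\mathcal D_i,\ Q\subset R}\beta(Q)\le\frac{\lambda_k|R|}{c_0}\le\frac{\varepsilon^2}2\,2^{-nk}.\tag{12}$$

**Step 2: a stopping time.** Subdivide $R$ dyadically down to generation $N=k(n+1)$. Stop early at a cube $Q\in\mathcal D_i$ if $\delta(Q)>\varepsilon2^{-|i-k|/8}$. Call the cubes of the resulting partition *leaves*, and write $i(Q)$ for the generation of $Q$.

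The thresholds sum to at most $24\varepsilon$. For small $\varepsilon$, every cube reached therefore has $p_R/2\le p_Q\le2p_R$, and in particular $\sqrt{p_Q}\ge1/2$. By (12),

$$\sum_{Q\text{ stopped early}}2^{-3|i(Q)-k|/4}|Q|<2^{-nk}.$$

A single cube with $i(Q)\le k$ would contribute at least $2^{-nk}$. Thus every leaf has $i(Q)>k$. Including the leaves of generation $N$, we obtain

$$\sum_{Q\text{ a leaf}}2^{-i(Q)}|Q|\le2\cdot2^{-k(n+1)}.$$

Let $\tilde p$ equal $p_Q$ on each leaf $Q$ and $p$ outside $R$, and put $\tilde\mu=\tilde p\,dx$. Transporting mass within leaves gives

$$W_q(\mu,\tilde\mu)\le C\,p_R^{1/q}\,2^{-k(1+n/q)}.\tag{13}$$

**Step 3: flattening.** Let $Q$ be a cube that was subdivided. Halve it successively in the $n$ coordinate directions. Apply Theorem A.2 to each halving and compose the maps, with the finest applied first. This gives a $(1+C\delta(Q))$-bi-Lipschitz homeomorphism of $Q$ that fixes $\partial Q$ and has Jacobian $p_{Q'}/p_Q$ on each child $Q'$.

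Let $\Phi_i$ consist of these maps on the subdivided cubes of generation $i$, and be the identity elsewhere. Put $\Phi=\Phi_{k-h}\circ\dots\circ\Phi_{N-1}$.

Each $\Phi_i$ preserves all dyadic cubes of generation at most $i$. The Jacobians therefore telescope to $\det\nabla\Phi=\tilde p/p_R$ on $R$. So $\Phi$ sends $\tilde\mu|_R$ to $p_R\,dx|_R$. It is $e^{C\varepsilon}$-bi-Lipschitz, because the thresholds sum to at most $24\varepsilon$.

**Step 4: twisting.** Let $\Theta$ be the $\varepsilon$-twist of $R$, and put $\varphi=\Phi^{-1}\circ\Theta\circ\Phi$. This map preserves $\tilde\mu$, and it is $L$-bi-Lipschitz if $\varepsilon$ is small enough. By the triangle inequality,

$$W_q((\varphi^{\pm1})_*\mu,\mu)\le(L+1)W_q(\mu,\tilde\mu).$$

Changing variables by $\Phi$ and scaling gives

$$\|\varphi-\mathrm{id}\|_{L^q(\tilde\mu)}\ge c\,p_R^{1/q}\,2^{(h-k)(1+n/q)}.$$

Replacing $\tilde\mu$ by $\mu$ changes this norm by at most $(L+1)W_q(\mu,\tilde\mu)$. Since $h\to\infty$, (13) shows that $\mathcal E$ obeys the same lower bound with a smaller $c$. Consequently,

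$$\frac{W_q((\varphi^{\pm1})_*\mu,\mu)}{\mathcal E}\le C\,2^{-h(1+n/q)}\le C'\lambda_k^{1/q+1/n}.$$

Finally, $\mathcal E\ge c2^{-k(n+1)}$, so $\theta(\mathcal E)\ge c'\theta(2^{-k})$. The claim follows from (11). ∎

The pairs $(T\circ\varphi,\varphi^{-1}\circ T^{-1})$ have zero cycle loss. Adding the second adversarial term and cycle consistency, with any weight, therefore does not change which gauges can be attained in (2).

### 2.3 Prescribed automorphism groups

For a continuous positive density and a bi-Lipschitz $T$, the Lipschitz pairs in the kernel are exactly $(T\circ\varphi,\varphi^{-1}\circ T^{-1})$, where $\varphi$ is a bi-Lipschitz automorphism of $(X,\mu)$. The next result shows that every finite principal homogeneous space occurs in this way.

**Proposition 2.3 (Finite kernels).** *For every finite group $\Gamma$ there is a continuous positive density on $[0,1]^{2|\Gamma|}$ whose group of bi-Lipschitz automorphisms is isomorphic to $\Gamma$.*

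*Proof.* Let $\Gamma$ permute the coordinates through two copies of its regular action. The fixed sets of nontrivial elements have codimension at least $2$. Hence the set $X_0$ of interior points with trivial stabilizer is connected and dense.

We work in the Baire space of positive continuous $\Gamma$-invariant functions, and normalize at the end. Fix an integer $L$, a sign, and a closed rational cube $Q\subset X$ with pairwise disjoint $\Gamma$-translates. Consider the functions $p$ for which some $L$-Lipschitz $\varphi:Q\to X$ satisfies

$$\operatorname{dist}(\varphi(Q),\Gamma Q)\ge1/L,\qquad p=\pm(p\circ\varphi)\det\nabla\varphi\quad\text{a.e. on }Q.\tag{14}$$

They form a closed set, by Arzelà–Ascoli and the weak continuity of determinants.

To see that this set has empty interior, start with any smooth positive invariant function $p_1$. It is the Jacobian of

$$\Psi(x)=\Big(\int_0^{x_1}p_1(t,x_2,\dots,x_n)\,dt,\ x_2,\dots,x_n\Big).$$

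By an arbitrarily small invariant perturbation, supported at distance less than $1/L$ from $\Gamma Q$, we obtain a function $p$ whose restriction to $Q$ is as in Lemma 2.1. Then (14) would give $p=\pm\det\nabla(\Psi\circ\varphi)$ on $Q$, which is impossible.

By Baire's theorem, some $p$ admits no relation (14). Every bi-Lipschitz automorphism $\varphi$ then satisfies $\varphi(x)\in\Gamma x$ for all $x\in X_0$, since otherwise (14) would hold on a small cube. The element of $\Gamma$ taking $x$ to $\varphi(x)$ is locally constant on $X_0$, and hence constant. So $\varphi\in\Gamma$. ∎

## 3 Discussion and future work

We have determined how far the ambiguity described by Moriakov et al. extends to Lipschitz generators. Their existence result for smooth automorphisms cannot be extended to all continuous positive densities, even if arbitrary Lipschitz maps are allowed. What holds for every density is the approximate version in Proposition 2.2, and Proposition 2.1 shows that its condition on the gauge is optimal.

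Our densities are deliberately rough and are not proposed as models of images. A density that is positive and Hölder continuous on some ball has many bi-Lipschitz automorphisms, obtained by conjugating twists with the maps of Dacorogna and Moser (1990). The constants in Proposition 2.1 come from compactness, and we have no explicit bound on their dependence on $L$. For $f$-divergences we have identified the optimal power in (3), but we do not claim that its slowly varying factor is optimal.

It would be interesting to know whether a singular measure of full support can remove the factor involving $\theta$ from (2), and which infinite groups can occur in Proposition 2.3.

## A Background

We use two standard facts about Jacobians. If uniformly Lipschitz maps converge uniformly, their Jacobians converge weak-* in $L^\infty$. The Jacobian of a bi-Lipschitz map from a cube into $\mathbb R^n$ has constant sign almost everywhere.

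A Lipschitz map is *regular* if, for some $C$, the preimage of every ball of radius $t>0$ can be covered by $C$ balls of radius $Ct$.

**Theorem A.1** (Dymond et al., 2018, Proposition 2.15, building on work of Bonk and Kleiner). *Let $U\subset\mathbb R^n$ be nonempty and open, and let $g:\overline U\to\mathbb R^n$ be Lipschitz regular. There is a nonempty open set $V\subset g(\overline U)$ whose preimage is a finite disjoint union of open sets, each mapped onto $V$ by $g$ as a bi-Lipschitz homeomorphism.*

**Theorem A.2** (Rivière and Ye, 1996; see Aliste-Prieto et al., 2013, Lemma 5.2). *Halve a cube by a hyperplane parallel to a face, and let $|t|\le1/2$. There is a $(1+C|t|)$-bi-Lipschitz homeomorphism of the cube that fixes its boundary pointwise and has Jacobian $1+t$ on one half and $1-t$ on the other. The constant $C$ depends only on $n$.*

By linear conjugation, the same holds for boxes of aspect ratio at most $2$. Composing these maps along a dyadic tree, as in Proposition 2.2, is also the method of Rivière and Ye.

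**Proof of Lemma 2.1.** We use Burago and Kleiner's idea of placing a checkerboard along an almost maximally stretched segment.

Fix integers $N,L$ and a rational cube $Q\subset Q_0$. Let $\mathcal K$ be the compact set of $L$-Lipschitz maps $h=(h_1,\dots,h_N):Q\to\mathbb R^{nN}$ vanishing at the centre. The map $Jh=\sum_i\det\nabla h_i$ is continuous into $L^\infty(Q)$ with the weak-* topology. Hence $\{\rho\in C(Q_0):\rho|_Q\in J(\mathcal K)\}$ is closed. By Baire's theorem, it suffices to show that this set has empty interior.

Suppose it does not. Since $J(\mathcal K)$ is weak-* closed, it contains a ball

$$\mathcal B=\{\rho\in L^\infty(Q):|\rho-\rho_0|\le a\},\qquad a>0.$$

By compactness and Zorn's lemma, there is a minimal closed set $\mathcal K'\subset\mathcal K$ with $J(\mathcal K')=\mathcal B$. Let $S\le L$ be the supremum of $|h(y)-h(x)|/|y-x|$ over $h\in\mathcal K'$ and interior points $x,y$ with $y-x$ a positive multiple of $e_1$.

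Given $\epsilon>0$, choose such points $x,y$ and a unit vector $v$ for which

$$\mathcal U=\{h\in\mathcal K':\langle h(y)-h(x),v\rangle>(S-\epsilon)|y-x|\}$$

is nonempty. By minimality, $\mathcal V=\mathcal B\setminus J(\mathcal K'\setminus\mathcal U)$ is nonempty. It is also relatively weak-* open.

Take $\rho\in\mathcal V$. Place a row of $2M$ cubes of side $\delta=|y-x|/(2M)$ along $[x,y]$, and group them into $M$ adjacent pairs. Redefine $\rho$ on each cube as $\rho_0+a$ or $\rho_0-a$, so that the two means in each pair differ by at least $2a$. Since $n\ge2$, the volume of the row tends to zero as $M\to\infty$. For large $M$ the modified function therefore lies in $\mathcal V$, and so equals $Jh$ for some $h\in\mathcal U$.

For large $M$, the Lipschitz bound shows that the mean of $\langle\partial_1h,v\rangle$ over the row exceeds $S-2\epsilon$. Since $|\partial_1h|\le S$, the mean of $|\partial_1h-Sv|^2$ is at most $4L\epsilon$. The same bound holds on one of the pairs. On the first cube of that pair, the mean of

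$$|h(\cdot+\delta e_1)-h-\delta Sv|$$

is thus at most $4\delta\sqrt{L\epsilon}$.

Rescale both cubes to the unit cube and subtract suitable constants from the maps. We obtain two $L$-Lipschitz maps at $L^1$ distance at most $4\sqrt{L\epsilon}$, whose integrals of $J$ differ by at least $2a$. As $\epsilon\to0$, this contradicts Arzelà–Ascoli and weak continuity. ∎

**Proof of Lemma 2.2.** Take $\rho$ from Lemma 2.1 on $[-1,1]^n$, with $|\log\rho|\le a$. It suffices to prove the assertion with $\log\rho$ in place of $P$. We can then approximate $\log\rho$ within $\eta/2$ in $L^1(B(0,1))$ by a Lipschitz function $P:\mathbb R^n\to[-a,a]$, and halve $\eta$.

Suppose there is a sequence of counterexamples with $\eta\to0$. We suppress its index and pass to subsequences freely. Since (1) fails, $G^{-1}(B(z,r/2))$ is eventually nonempty, and

$$\mu\big(G^{-1}(B(z,3r/4))\big)\le\mu(B)+\eta r^n.$$

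Take a maximal $r$-separated subset of $G^{-1}(B(z,r/2))$. The balls of radius $r/(4j)$ about its points, intersected with $X$, are disjoint. Each has mass at least $cr^n$ and is mapped into $B(z,3r/4)$. The number of points is therefore bounded.

We may assume that this number is constant, and that each mutual distance divided by $r$ either stays bounded or tends to infinity. Keep one point $x_i$ from each resulting cluster. For some fixed $R\ge1$, the cubes $x_i+r[-R,R]^n$ cover $G^{-1}(B(z,r/2))$. They are eventually disjoint and contained in the respective balls $B(x_i,r/\eta)$.

Extend $G$ to $\mathbb R^n$ by composing with the projection onto $X$, and rescale by $r$. Along a subsequence:

- The boxes $[-R,R]^n\cap(X-x_i)/r$, whose sides are at least $1$, converge to boxes $\Omega_i$.
- The maps $\xi\mapsto(G(x_i+r\xi)-z)/r$ converge locally uniformly to Lipschitz maps $g_i$.
- By (b), the functions $p(x_i+r\xi)$ on these boxes converge in $L^1$ to $c_i\mathbf 1_{\Omega_i}$, with $c_i>0$.
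- By (a), $p(z+r\xi)$ converges in $L^1(B(0,1))$ to $c_*\rho$, with $c_*>0$.

Let $\phi$ be Lipschitz and supported in $B(0,1/2)$. Splitting according to whether $|G(x)-y|>\eta r$, the failure of (1) gives

$$r^{-n}\int\Big|\phi\Big(\frac{G(x)-z}r\Big)-\phi\Big(\frac{y-z}r\Big)\Big|\,d\pi\le2\eta\|\phi\|_\infty+\eta\operatorname{Lip}(\phi)\,r^{-n}\mu(B)\longrightarrow0.$$

Hence $\sum_ic_i(g_i)_*(dx|_{\Omega_i})=c_*\rho\,dx$ on $B(0,1/2)$.

Dilate each $\Omega_i$ by $(c_i/c_*)^{1/n}$ and translate the boxes apart. We obtain a finite disjoint union $\Omega$ of closed boxes and a Lipschitz map $g:\Omega\to\mathbb R^n$ with

$$g_*(dx|_\Omega)=\rho\,dx\quad\text{on }B(0,1/2).\tag{15}$$

The open set $U=\operatorname{int}\Omega\cap g^{-1}(B(0,1/4))$ is nonempty, and we claim that $g|_{\overline U}$ is regular. For small $t$, take a $t$-separated set in the preimage of a ball of radius $t$. The $t/2$-neighbourhoods of its points in $\Omega$ are disjoint and have volume at least $ct^n$. They all map into one ball of radius $Ct$ inside $B(0,1/2)$. By (15), their number is bounded, which gives the required cover. Larger $t$ are covered because $\Omega$ is bounded.

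Theorem A.1 now gives a nonempty open set $V\subset B(0,1/4)$ with finitely many bi-Lipschitz inverse branches $h_l$. Since $\partial\Omega$ is null, (15) and the change of variables formula give

$$\rho=\sum_l|\det\nabla h_l|\quad\text{a.e. on }V.$$

On a cube in $V$, each determinant has constant sign, which a reflection makes positive. This contradicts the choice of $\rho$. ∎
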